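# ON THE SET OF POINTS WHERE AN INVEX 0 FUNCTION IS NOT INVEX 1

Claude

*Autonomous unpublished manuscript*

In Yen and Sach's diagram for locally Lipschitz vector-valued functions, *invex 1* implies *invex 0*. We study how badly the converse can fail. For every $n\geqslant 2$ there is a closed convex cone in $R^{9(n+4)}$ for which the sets where an everywhere invex 0 function on $R^n$ is not invex 1 are exactly the Souslin subsets of $R^n$. All of them come from a single one-parameter family of real analytic functions. For $C^1$ functions this is impossible if $n=1$, if the range space has dimension less than $n+2$, or if the cone is semialgebraic. For the nonnegative orthant of $R^m$ and locally Lipschitz functions, the set is always Borel if and only if $\min\{n,m\}\leqslant 2$. In the other direction, an arbitrarily small perturbation makes any locally Lipschitz invex 0 function invex 1.

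## 1. INTRODUCTION

Let $X=R^n$ and $Y=R^m$, and let $K\subset Y$ be a closed convex cone. Following Hanson [7] and Craven [4], a $C^1$ function $f:X\to Y$ is called invex at $u\in X$ when

$$f(X)-f(u)\subset f'(u)(X)+K. \tag{1}$$

The cone on the right need not be closed (see [10] for conditions under which it is). Craven, Sach, Yen and Phuong [6] showed that the usual sufficiency and duality theorems need only the weaker property

$$f(X)-f(u)\subset \overline{f'(u)(X)+K}. \tag{2}$$

The nonsmooth versions of (1) and (2) are called *invex 1* and *invex 0*.

Yen and Sach [16] arranged these two notions and the four of Reiland [11] in a diagram of implications. They noted that invex 0 and invex 1 agree for real-valued functions, and reproduced from [6] an example which separates them at one point. The known criteria for invexity in terms of stationary points avoid the closure. Martínez-Legaz [9] treats differentiable functions and the orthant, where the cone in (1) is closed, while Craven and Glover [5] and Rinne, Nikulin and Mäkelä [12] assume that a suitable cone is closed. These results do not tell us at which points a function that is invex 0 *everywhere* can fail to be invex 1.

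This paper studies that exceptional set. In Section 2 we show that it is always a Souslin set, and that for $n\geqslant2$ and general cones nothing more can be said, even for real analytic functions. It may be the whole space, the set of rational points, the complement of that set, or a non-Borel set. Section 3 concerns the ordering by $R^m_+$, where the exceptional set of a $C^1$ invex 0 function is empty. For locally Lipschitz functions we find the exact dimensions in which it can be non-Borel. Section 4 shows that the exceptional set can always be removed by a small perturbation.

That projection can destroy Borel measurability is classical, and it has been observed in other parts of optimisation (see, for example, [2]). The work here lies in prescribing the set while keeping invexity at all other points.

## 2. EXCEPTIONAL SETS FOR GENERAL CONES

Let $f:X\to Y$ be locally Lipschitz. Put $K^+=\{w:\langle w,y\rangle\geqslant0\text{ for all }y\in K\}$ and $f_w=\langle w,f(\cdot)\rangle$, and write $f^o_w(u;\eta)$ for Clarke's directional derivative [3]. By [16, formula (10)], the range of the Aubin-Ekeland derivative of $f(\cdot)+K$ at $(u,f(u))$ is the convex cone

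$$P_f(u)=\{y\in Y:\ \exists\eta\in X\ \ \forall w\in K^+\quad f^o_w(u;\eta)\leqslant\langle w,y\rangle\}. \tag{3}$$

DEFINITION 1: [6, 16] The function $f$ is *invex 1* at $u$ if $f(X)-f(u)\subset P_f(u)$, and *invex 0* at $u$ if $f(X)-f(u)\subset\overline{P_f(u)}$.

DEFINITION 2: The *exceptional set* $E(f)$ consists of the points at which $f$ is not invex 1.

REMARK 1. If $f$ is $C^1$, then $P_f(u)=f'(u)(X)+K$, and each of Reiland's properties (A)–(D) in [16, Definition 3] reduces to (1). So $E(f)$ is also the set where each of them fails.

A *Souslin* (or analytic) subset of $R^n$ is the projection of a Borel subset of some $R^n\times R^k$. We use the following facts from [8, Sections 14 and 22].

- Every Borel set is Souslin, and every nondegenerate cube contains a Souslin set which is not Borel.
- Every Souslin set in $R^n$ is the projection of a $G_\delta$ subset of $R^n\times[0,1]$.
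- For a Polish space $Z$ there is a $G_\delta$ subset of $R\times Z$ whose sections are all the $G_\delta$ subsets of $Z$.

LEMMA 1. *For every locally Lipschitz $f$, the set $N_f=\{(u,x):f(x)-f(u)\notin P_f(u)\}$ is Borel. Hence $E(f)$ is Souslin.*

PROOF: Let $W$ be a countable dense subset of $\{w\in K^+:\|w\|\leqslant1\}$. The function $f_w^o(u;\eta)$ is continuous in $(w,\eta)$. By compactness, $y\in P_f(u)$ if and only if there is an integer $N$ such that, for every integer $k\geqslant1$, some $\eta\in Q^n$ with $\|\eta\|\leqslant N$ satisfies

$$f_w^o(u;\eta)\leqslant\langle w,y\rangle+1/k\qquad\forall w\in W.$$

All these quantifiers range over countable sets, and $f^o_w(\cdot\,;\eta)$ is upper semicontinuous. So $N_f$ is Borel, and $E(f)$ is its projection. ☐

For the converse we combine two classical devices. One is the neighbourliness of the moment curve: a nonnegative polynomial with two zeros exposes the face spanned by the two corresponding points. The other is Hilbert's space-filling curve [15], which we take as a surjection $H:[0,1]\to[-1,1]\times[0,1]$. It is Hölder continuous with exponent $1/2$, the points $H(0)$ and $H(1)$ are corners, and the image of every nondegenerate interval has interior points. Put

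$$(\psi(\tau),\rho(\tau))=H(|\tau|),\qquad q_\tau(\theta)=(\theta-\psi(\tau))^6(\theta-\tau)^2\qquad(-1\leqslant\tau\leqslant1).$$

DEFINITION 3: An ordered pair $(s,s')$ of points of $(-1,1)$ is *linked* if $\psi(s')=s$ and $\psi(s)\neq s'$.

If $(s,s')$ is linked, then $s\ne s'$ and $(s',s)$ is not linked. Moreover,

$$\forall s\in(-1,1)\ \ \forall r\in[0,1]\ \ \exists s':\quad (s,s')\text{ is linked and }\rho(s')=r. \tag{4}$$

To see this, note that $(s,r)$ is not a corner, so it equals $H(\tau)$ for some $\tau\in(0,1)$. One of the numbers $\pm\tau$ differs from $\psi(s)$ and serves as $s'$.

LEMMA 2. *Let $\Sigma$ be a compact set of linked pairs and let $\delta>0$. There is $N>0$ such that*

$$|q_\tau'(s)|\leqslant\delta q_\tau(s')+Nq_\tau(s)\qquad\forall (s,s')\in\Sigma,\ \ \forall\tau\in[-1,1].$$

PROOF: Otherwise there are $(s_k,s_k')\to(s,s')$ in $\Sigma$ and $\tau_k\to\tau$ with

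$$|q'_{\tau_k}(s_k)|>\delta q_{\tau_k}(s_k')+kq_{\tau_k}(s_k). \tag{5}$$

The left side is bounded, so $q_\tau(s)=0$. Since $q_\tau\geqslant0$, also $q'_\tau(s)=0$, and then (5) gives $q_\tau(s')=0$. Thus $\{s,s'\}=\{\tau,\psi(\tau)\}$. The case $\tau=s$ would give $\psi(s)=s'$, so $\tau=s'$.

With constants independent of $k$, we now have

$$|q'_{\tau_k}(s_k)|\leqslant C|s_k-\psi(\tau_k)|^5=C|\psi(s_k')-\psi(\tau_k)|^5\leqslant C'|s_k'-\tau_k|^{5/2}.$$

Also $s'_k-\psi(\tau_k)\to s'-s\neq0$, so $q_{\tau_k}(s_k')\geqslant C''|s_k'-\tau_k|^2$ for large $k$, with $C''>0$. As $s_k'-\tau_k\to0$, these estimates contradict (5). ☐

**THEOREM 1.** *Let $n\geqslant2$ and $m=9(n+4)$. There are a pointed closed convex cone $K\subset R^m$ with nonempty interior and real analytic functions $f_c:R^n\to R^m$ $(c\in R)$ such that*

(i) *every $f_c$ is invex 0 at every point;*

(ii) *every Souslin subset of $R^n$ equals $E(f_c)$ for some $c$.*

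PROOF: Conditions (1) and (2) are invariant under diffeomorphisms of the domain. Applying $\tanh$ to the first coordinate, we may replace $R^n$ by $\Omega=(-1,1)\times R^{n-1}$. We denote the first two coordinates of $u\in\Omega$ by $s,t$ and those of $x\in\Omega$ by $s',t'$.

Fix a $G_\delta$ set $U\subset R\times\Omega\times[0,1]$ such that the sets

$$S_c=\{u:\ \exists r\ \ (c,u,r)\in U\}$$

run through all Souslin subsets of $\Omega$. We shall arrange that $E(f_c)=S_c$.

*The functions.* Let $\beta(z)=(2z,\|z\|^2-1)/(\|z\|^2+1)$ for $z\in R^{n+1}$. This is an injective map into the unit sphere of $R^{n+2}$, and $\|\beta'\|\leqslant2$.

Let $Y$ be the space of linear maps from the polynomials $q(\theta)$ of degree at most 8 into $R\times R^{n+2}\times R$. Its dimension is $9(n+4)$. The value of $y\in Y$ at $q$ is written $y[q]=(y_0[q],y_1[q],y_2[q])$. Define

$$f_c(u)[q]=q(s)A_c(u),\qquad A_c(u)=\big(e^t,\ e^t\beta(u,c),\ 1\big).$$

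Then

$$(f_c'(u)\eta)[q]=\eta_1q'(s)A_c(u)+q(s)A_c'(u)\eta. \tag{6}$$

In particular, $k_c(u):=e^{-t}\partial_tf_c(u)$ belongs to the compact set $M_0$ of all maps

$$q\mapsto q(\sigma)(1,b,0),\qquad |\sigma|\leqslant1,\quad\|b\|\leqslant3.$$

*The cone.* Call a triple $(c,u,x)$ *ordinary* if $(s,s')$ is not linked. Call it *special* if $(s,s')$ is linked and $(c,u,\rho(s'))\notin U$. Put

$$d(c,u,x)=\begin{cases}f_c(x)-f_c(u)&\text{for ordinary triples},\\ f_c(x)-f_c(u)+\partial_sf_c(u)&\text{for special triples}.\end{cases}$$

The triples of each kind form an $F_\sigma$ subset of $R\times\Omega\times\Omega$. So there are compact sets $Z_1,Z_2,\ldots$, each consisting of triples of one kind, whose union is the set of all ordinary and special triples. Let

$$M_j=\{k_c(u)+\varepsilon_jd(c,u,x):(c,u,x)\in Z_j\}.$$

We choose $\varepsilon_j>0$ so small that every $y=k_c(u)+\varepsilon_jd(c,u,x)$ in $M_j$ lies within $1/j$ of $M_0$, has $y_0[1]\geqslant1/2$, and satisfies

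$$y_0[q_\tau]\geqslant\tfrac12q_\tau(s)+\tfrac12\varepsilon_je^{t'}q_\tau(s')\qquad\forall\tau\in[-1,1]. \tag{7}$$

The first two requirements can be met because $d$ is bounded on $Z_j$. As for (7), an ordinary triple gives

$$y_0[q_\tau]=(1-\varepsilon_je^t)q_\tau(s)+\varepsilon_je^{t'}q_\tau(s'),$$

so $\varepsilon_je^t\leqslant1/2$ suffices. A special triple gives the additional term $\varepsilon_je^tq'_\tau(s)$. In that case take $\delta>0$ with $\delta e^t\leqslant e^{t'}/2$ on $Z_j$, take $N$ from Lemma 2 for the pairs $(s,s')$ occurring in $Z_j$, and require $\varepsilon_je^t(1+N)\leqslant1/2$ on $Z_j$.

Let $M_*$ be a closed ball about the map $q\mapsto(\int_{-1}^1q,0,0)$, so small that its elements satisfy $y_0[1]\geqslant1/2$ and $y_0[q_\tau]>0$ for all $\tau$. The set

$$M=M_*\cup M_0\cup M_1\cup M_2\cup\cdots$$

is compact, and $y_0[1]\geqslant1/2$ on it. Hence the convex cone $K$ generated by $M$ is closed and pointed. It has interior points because it contains $M_*$.

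*Proof of (i) and of $E(f_c)\subset S_c$.* Both $k_c(u)$ and $\partial_sf_c(u)$ lie in the range of $f'_c(u)$. Therefore

$$f_c(x)-f_c(u)\in f_c'(u)(X)+K \tag{8}$$

for every ordinary or special triple. Since $\psi$ is constant on no interval, the points $x$ with $\psi(s')\neq s$ are dense in $\Omega$. They give ordinary triples, so (i) follows from (8) by continuity. If $u\notin S_c$, then every triple $(c,u,x)$ is ordinary or special, and so $u\notin E(f_c)$.

*Proof of $S_c\subset E(f_c)$.* Let $(c,u,r)\in U$. By (4) there is $x\in\Omega$ such that $(s,s')$ is linked and $\rho(s')=r$. Suppose that for some $\eta$

$$y:=f_c(x)-f_c(u)-f_c'(u)\eta=\sum_i\lambda_iy^i,\qquad\lambda_i>0,\quad y^i\in M, \tag{9}$$

where the sum is finite. We evaluate (9) at three polynomials.

First take $q_{s'}=(\theta-s)^6(\theta-s')^2$. By (6), $y_0[q_{s'}]=0$. Every element of $M$ gives a nonnegative value, so $y^i_0[q_{s'}]=0$ for all $i$. Hence no $y^i$ lies in $M_*$, and those taken from $M_0$ have $\sigma\in\{s,s'\}$. By (7), each remaining $y^i$ comes from a triple $(\tilde c,\tilde u,\tilde x)$ in which the first coordinates $\tilde s,\tilde s'$ of $\tilde u,\tilde x$ both belong to $\{s,s'\}$. The only linked pair among the four possibilities is $(s,s')$. So $(\tilde s,\tilde s')=(s,s')$ exactly when the triple is special.

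Next take $p=(\theta-s)^2$. By (6), $y_2[p]=(s'-s)^2>0$. Elements of $M_0$ contribute zero to this value. An ordinary triple contributes a positive multiple of $p(\tilde s')-p(\tilde s)$, which is nonpositive because $(\tilde s,\tilde s')\neq(s,s')$. Thus at least one special triple occurs in (9).

Finally take $(\theta-s)(\theta-s')/(s-s')$, which vanishes at $s$ and $s'$ and has derivative 1 at $s$. Now only the special triples $(c_i,u_i,x_i)$ contribute. The first two components of (9) give

$$-\eta_1e^t\big(1,\beta(u,c)\big)=\sum_i\mu_i\big(1,\beta(u_i,c_i)\big),$$

where the sum is nonempty and all $\mu_i>0$. So the unit vector $\beta(u,c)$ is a convex combination, with positive weights, of the unit vectors $\beta(u_i,c_i)$. These vectors must all coincide, and hence $(u_i,c_i)=(u,c)$.

The first coordinate of $x_i$ is $s'$, so the definition of a special triple gives $(c,u,r)\notin U$. This contradiction shows that $u\in E(f_c)$. ☐

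For $C^1$ functions, the next result shows that the hypothesis $n\geqslant 2$ is necessary and that the linear growth of $m$ cannot be improved. It also shows that the cone in Theorem 1 cannot be semialgebraic.

**THEOREM 2.** *Let $f:R^n\to R^m$ be a $C^1$ function which is invex 0 at every point.*

(i) *If $E(f)=Q^n$, then $n\geqslant2$ and $m\geqslant n+2$.*

(ii) *If $K$ is semialgebraic, then $E(f)$ is an $F_\sigma$ set.*

PROOF: (i) Passing to the quotient of $Y$ by $K\cap(-K)$, we may assume that $K$ is pointed. Let $V$ be the nonempty open set where the rank of $f'$ is maximal, and let $u\in V\cap Q^n$.

If that rank were less than $n$, the rank theorem would give an arc through $u$ along which $f$ and the range of $f'$ are constant. This arc would lie in $E(f)=Q^n$, which is impossible. So $L=f'(u)(X)$ has dimension $n$. Since $f$ is invex 0 but not invex 1 at $u$, the cone $K+L$ is not closed. Hence $\dim(Y/L)\geqslant2$, which gives $m\geqslant n+2$. It also follows that $K\cap L\neq\{0\}$ [14, Corollary 9.1.3].

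Suppose that $n=1$. Then $f'\neq0$ on $V$, and by continuity $f'\in K\cup(-K)$ there. Reversing the variable if necessary, we have $f'\in K\setminus\{0\}$ on an open interval $I$.

For $u\in I$, consider the smallest face of $K$ containing $f'(x)$ for all $x\in I$ with $x<u$. These faces increase with $u$, and a strictly larger face has larger dimension. So they equal a fixed face $\Phi$ on an open subinterval $J$, and $f'(J)\subset\Phi$.

Take an irrational $u\in J$, and let $\Phi'\subset\Phi$ be the smallest face containing $f'(u)$. For $x\in I$ with $x<u$ we have $f(u)-f(x)\in K$. Invexity at $u$ gives $k\in K$ such that

$$f(u)-f(x)+k\in K\cap Rf'(u)\subset\Phi'.$$

Hence $f(u)-f(x)\in\Phi'$. Differentiating, we get $f'(x)\in K\cap\operatorname{span}\Phi'=\Phi'$. Therefore $\Phi'=\Phi$, that is, $f'(u)$ lies in the relative interior of $\Phi$.

The same then holds for $f'(\tilde u)$ whenever $\tilde u$ is near $u$. For such points

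$$K+Rf'(\tilde u)=K+\operatorname{span}\Phi,\qquad f(\tilde u)-f(u)\in\operatorname{span}\Phi.$$

So $f$ is invex 1 throughout a neighbourhood of $u$, contrary to $E(f)=Q$.

(ii) By the Tarski-Seidenberg theorem, the set of pairs $(y,A)$, with $A$ an $m\times n$ matrix and $y\notin A(X)+K$, is semialgebraic. It is therefore $F_\sigma$. So $N_f$ is $\sigma$-compact, and so is its projection $E(f)$. ☐

Even for a standard semialgebraic cone, the exceptional set can be the whole space.

EXAMPLE 1. Let $K=\{y\in R^4:y_1\geqslant\|(y_2,y_3,y_4)\|\}$ and

$$f(s,t)=(e^t,\ e^t\cos s,\ e^t\sin s,\ s).$$

At $u=(s,t)$, the range $L$ of $f'(u)$ is spanned by $(1,\cos s,\sin s,0)$ and $(0,-e^t\sin s,e^t\cos s,1)$. It is orthogonal to $w=(1,-\cos s,-\sin s,0)$, and it contains the ray along which $w^\perp$ touches $K$. Hence

$$K+L=L\cup\{y:\langle w,y\rangle>0\}.$$

Since $\langle w,f(s',t')-f(u)\rangle=e^{t'}(1-\cos(s'-s))\geqslant0$, the function is invex 0 at $u$. But $f(s+2\pi,t)-f(u)=(0,0,0,2\pi)\notin K+L$. Thus $E(f)=R^2$.

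## 3. EXCEPTIONAL SETS FOR THE NONNEGATIVE ORTHANT

Throughout this section $K=R^m_+$. Since $f^o_w\leqslant\sum w_if_i^o$ for $w\in R^m_+$, formula (3) becomes

$$P_f(u)=\{y:\ \exists\eta\ \ \forall i\quad f_i^o(u;\eta)\leqslant y_i\}. \tag{10}$$

So invex 1 coincides with Reiland's property (B), and by [16, Theorem 1] also with (A) and (C). It says that the components of $f$ are invex with a common $\eta$.

LEMMA 3. *If $\min\{n,m\}\leqslant2$, then $P_f(u)$ is a $G_\delta$ set.*

PROOF: Semialgebraic sets are $G_\delta$, and so are finite unions of $G_\delta$ sets. If $m\leqslant2$, every convex cone in $R^m$ is semialgebraic. If $n=1$, the cone (10) is a union of two polyhedral cones.

Let $n=2$ and put $p_i=f_i^o(u;\cdot)$, $p=(p_1,\ldots,p_m)$. For orthonormal vectors $d,d'$ and $\kappa>0$, consider the sector $D=\{ad+bd':0\leqslant b\leqslant\kappa a\}$. By compactness of the unit circle, it suffices to find for each $d,d'$ some $\kappa$ such that $p(D)+K$ is $G_\delta$.

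If $p_i(d)>0$ for some $i$, take $\kappa$ so small that $p_i(\eta)\geqslant\gamma\|\eta\|$ on $D$ for some $\gamma>0$. Then $p(D)+K$ is closed.

Otherwise, by sublinearity, each $p_i(ad+bd')$ is nonincreasing in $a$. Let $I_i(b)$ be the interval of all numbers which are at least $p_i(ad+bd')$ for all large $a$. For $b>0$ we have $I_i(b)=bI_i(1)$. Hence

$$p(D)+K=\prod_iI_i(0)\ \cup\ \bigcup_{b>0}b\prod_iI_i(1),$$

and this set is semialgebraic. ☐

LEMMA 4. *Let $G$ be a nonempty $G_\delta$ subset of a compact metric space $Z$. There is a sequence of closed balls, with radii $r_j\leqslant1/16$ tending to zero, such that each point of $G$ lies in infinitely many of them, while each point outside $G$ lies in only finitely many of the concentric balls of radii $2r_j$.*

PROOF: Write $G=\bigcap_{l\geqslant1}U_l$ with $U_l$ open and decreasing. Put $d_l=\min\{2^{-l},\operatorname{dist}(\cdot,Z\setminus U_l)\}$. For $i\geqslant l$, cover the compact set $\{2^{-i-1}\leqslant d_l\leqslant2^{-i}\}$ by finitely many balls of radius $2^{-i-3}$ centred in it. Enumerate all these balls. Each radius occurs finitely often, and a point of $G$ is covered for every $l$.

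On a doubled ball with indices $(l,i)$ we have $2^{-i-2}\leqslant d_l\leqslant2^{-i+1}$. So a point can lie in such a ball only if it belongs to $U_l$, and then for at most four values of $i$. A point outside $G$ belongs to only finitely many $U_l$. ☐

**THEOREM 3.** *Let $K=R^m_+$.*

(i) *If $\min\{n,m\}\leqslant2$, then $E(f)$ is Borel for every locally Lipschitz $f:R^n\to R^m$.*

(ii) *If $\min\{n,m\}\geqslant3$, then for every Souslin set $S\subset[1,2]^{n-2}$ there is a locally Lipschitz $f:R^2\times R^{n-2}\to R^m$ which is invex 0 at every point, has a closed convex extended image $f(X)+K$, and satisfies $E(f)=\{0\}\times S$.*

PROOF: (i) By Lemmas 1 and 3, the set $N_f$ is Borel and each section $\{x:(u,x)\in N_f\}$ is $\sigma$-compact. The Arsenin-Kunugui theorem [8, Theorem 18.18] says that a Borel set with $\sigma$-compact sections has a Borel projection.

(ii) For empty $S$ take $f=0$. Otherwise let $T$ be the unit circle, and let $G\subset[1,2]^{n-2}\times T$ be a $G_\delta$ set with projection $S$. Apply Lemma 4 with the maximum of the Euclidean distances in the two factors. The balls have the form

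$$F_j\times\{\theta\in T:\|\theta-\theta_j\|\leqslant r_j\},$$

with $F_j$ compact. Put $w_j=(r_j^2\theta_j,\ r_j^3e_1)\in R^2\times R^{n-2}$, where $e_1$ is the first coordinate vector. We write $x=(z,s)$, $u=(z^0,s^0)$ and $\eta=(v,\zeta)$.

*An auxiliary function.* Choose indices $j(k)$ and points $s^k\in F_{j(k)}$, $k\geqslant1$, so that for each $j$ every point of $F_j$ is a cluster point of the subsequence $(s^k)_{j(k)=j}$. Let $\lambda_k=4^{-k}$, and let $B_k$ be the open ball of radius $\lambda_k^2$ about $x^k=(\lambda_k\theta_{j(k)},s^k)$. On $B_k$ we have $\frac34\lambda_k<\|z\|<\frac54\lambda_k$ and $s_1>\frac{15}{16}$. In particular, these balls are disjoint.

There is a smooth function $b_k$ with compact support in $B_k$ such that

$$0\leqslant b_k\leqslant\lambda_k^2,\qquad\operatorname{dist}\big(\nabla b_k,[0,w_{j(k)}]\big)\leqslant\lambda_k^2,\qquad\nabla b_k(x^k)=w_{j(k)}.$$

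Indeed, take

$$b_k(x)=\mu\chi(x)\big(1+\tanh(\langle w_{j(k)},x-x^k\rangle/\mu)\big),$$

where $\chi$ is a cut-off function with values in $[0,1]$, equal to 1 near $x^k$, and $\mu>0$ is small. (Prescribing Clarke derivatives by modifications on shrinking sets is a familiar method; compare [1].) Define

$$g(x)=\|z\|+\|z\|^2\max\{s_1,0\}^2+\sum_kb_k(x).$$

This function is locally Lipschitz, and it is $C^1$ where $z\neq0$. We have $g(x)\geqslant\|z\|$, with equality if $z=0$ or $s_1\leqslant0$. Moreover $\partial g/\partial s_1>0$ whenever $z\neq0$ and $s_1>0$, because $2s_1\|z\|^2>\lambda_k^2$ on $B_k$.

We claim that at $u=(0,s^0)$

$$g^o(u;\eta)=\max\Big\{\|v\|,\ \sup_{j:\,s^0\in F_j}\big[(1+r_j^2)\langle\theta_j,v\rangle+r_j^3\zeta_1\big]\Big\}. \tag{11}$$

By [3, Theorem 2.5.1], $g^o(u;\cdot)$ is the support function of the set of limits of $\nabla g$ along sequences tending to $u$ with $z\ne0$. After passing to a subsequence, there are three cases.

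- The sequence avoids all the balls. Then the limit is $(\theta,0)$ with $\theta\in T$. Every such vector occurs, as we see by taking $z=2\lambda_k\theta$.
- It runs through balls $B_k$ with $j(k)\to\infty$. Since $w_j\to0$, the limit has the same form.
- It runs through balls $B_k$ with $j(k)=j$ fixed. Then $s^0\in F_j$, and the limit lies on the segment $(\theta_j,0)+[0,w_j]$. Conversely, if $s^0\in F_j$, the endpoint $(\theta_j,0)+w_j$ is obtained along suitable centres $x^k$.

This proves (11).

*The function $f$.* As $m\geqslant3$, there are $a_1,\ldots,a_m\in R^2$ with $\max_i\langle a_i,v\rangle\geqslant2\|v\|$ for all $v$. Put

$$f_i(x)=g(x)+\langle a_i,z\rangle.$$

Then $f$ has the same extended image as $z\mapsto(\|z\|+\langle a_i,z\rangle)_i$. This set is convex because the components are convex, and closed because their maximum is at least $3\|z\|$.

By (10), the vector $f(x)-f(u)+\kappa(1,\ldots,1)$ belongs to $P_f(u)$ if and only if some $\eta$ satisfies

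$$g^o(u;\eta)+\max_i\langle a_i,v-(z-z^0)\rangle\leqslant g(x)-g(u)+\kappa. \tag{12}$$

Let $z^0\neq0$, and take $\kappa=0$ and $v=z-z^0$. If $s^0_1>0$, then (12) holds when $\zeta$ is a large negative multiple of $e_1$. If $s_1^0\leqslant0$, then $g(u)=\|z^0\|$ and $\nabla g(u)=(z^0/\|z^0\|,0)$, so (12) follows from $g(x)\geqslant\|z\|$. Thus $f$ is invex 1 at $u$.

Now let $z^0=0$ and $\kappa>0$. Only finitely many $j$ have $r_j^2\|z\|>\kappa$. By (11), inequality (12) holds for $v=z$ and sufficiently negative $\zeta_1$. So $f$ is invex 0 at $u$.

It remains to decide whether (12) is solvable with $z^0=0$ and $\kappa=0$. For $z=0$ take $\eta=0$. For $z\neq0$ put $\theta=z/\|z\|$ and

$$\Delta_j=(1+r_j^2)\langle\theta_j,\theta\rangle-1.$$

Since $\langle\theta_j,\theta\rangle=1-\frac12\|\theta-\theta_j\|^2$, we have $\Delta_j\geqslant r_j^2/4$ if $\|\theta-\theta_j\|\leqslant r_j$, and $\Delta_j<0$ if $\|\theta-\theta_j\|>2r_j$.

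If $s^0\notin S$, then only finitely many $j$ satisfy both $s^0\in F_j$ and $\Delta_j>0$. So (12) again holds for $v=z$ and sufficiently negative $\zeta_1$, and $u\notin E(f)$.

If $s^0\in S$, choose $\theta$ with $(s^0,\theta)\in G$ and take $x=(\theta,0)$. Then $g(x)=1$, and (12) would imply $\|v\|+2\|v-\theta\|\leqslant1$, so that $v=\theta$. By (11), we would then have $\Delta_j+r_j^3\zeta_1\leqslant0$ whenever $s^0\in F_j$. This gives $\zeta_1\leqslant-1/(4r_j)$ for infinitely many $j$, which is impossible. So $u\in E(f)$. ☐

REMARK 2. Theorem 2 of [16] says that the extended image of a continuous invex 0 function is convex if it is closed. Part (ii) shows that closedness of the extended image does not even force the exceptional set to be Borel.

## 4. REMOVAL OF THE EXCEPTIONAL SET

We return to an arbitrary closed convex cone $K$ and fix a point $e$ in its relative interior.

LEMMA 5. *For every locally Lipschitz $f$, every $u\in X$ and every $t>0$, we have $\overline{P_f(u)}+te\subset P_f(u)$.*

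PROOF: Write $P=P_f(u)$. Taking $\eta=0$ in (3) shows that $K\subset P$. Let $y\in P$, with $\eta$ as in (3), and let $l$ be a Lipschitz constant of $f$ near $u$.

Decompose $w\in K^+$ as $w'+w''$, with $w'\in\operatorname{span}K$ and $w''\perp K$. There is $\gamma>0$, independent of $w$, such that $\langle w,e\rangle\geqslant\gamma\|w'\|$. Since $-w''\in K^+$,

$$f^o_{w''}(u;-\eta)=f^o_{-w''}(u;\eta)\leqslant-\langle w'',y\rangle.$$

Hence, for $N>(l\|\eta\|+\|y\|)/\gamma$,

$$f^o_w(u;-\eta)\leqslant l\|\eta\|\,\|w'\|-\langle w'',y\rangle\leqslant\langle w,Ne-y\rangle.$$

Thus $Ne-y\in P$, and so $e+(e-y)/N\in P$. As $y\in P$ was arbitrary, $e$ lies in the relative interior of the convex cone $P$. The assertion follows [14, Theorems 6.4 and 6.1]. ☐

Let $\pi$ be the orthogonal projection onto $\operatorname{span}K^+$. Choose $w_0$ such that $K^+$ contains $w_0$ plus the unit ball of $\operatorname{span}K^+$, and put

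$$h(y)=\langle w_0,y\rangle+\sqrt{1+\|\pi y\|^2}.$$

This function is real analytic, Lipschitz and convex, and $\nabla h(y)\in K^+$ for all $y$. Like $e$, it does not depend on $f$.

**THEOREM 4.** *If a locally Lipschitz function $f$ is invex 0 at $u$, then $F=f+\varepsilon(h\circ f)e$ is invex 1 at $u$ for every $\varepsilon>0$.*

PROOF: Put $a=f(u)$ and $Ay=y+\varepsilon\langle\nabla h(a),y\rangle e$. The adjoint $A^*$ maps $K^+$ into itself, and $Ae=\kappa e$ with $\kappa\geqslant1$.

The Lipschitz constant of $F-Af$ on a ball about $u$ tends to zero with the radius. Hence $F^o_w(u;\eta)=f^o_{A^*w}(u;\eta)$, and (3) gives $A(P_f(u))\subset P_F(u)$.

Given $x\in X$, let $b=f(x)$ and $\delta=h(b)-h(a)-\langle\nabla h(a),b-a\rangle$. Then

$$F(x)-F(u)=A\big(b-a+\varepsilon\delta\kappa^{-1}e\big).$$

If $\pi(b-a)\neq0$, then $\delta>0$, and the vector in parentheses belongs to $P_f(u)$ by Lemma 5. Otherwise $\delta=0$ and $b-a\in(K^+)^\perp\subset K\subset P_f(u)$. In both cases $F(x)-F(u)\in P_F(u)$. ☐

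REMARK 3. Letting $\varepsilon\to0$, we see that every locally Lipschitz function which is invex 0 on $X$ is a locally uniform limit of functions, at least as smooth, which are invex 1 on $X$. So the examples in Theorems 1 and 3 cannot be made stable under perturbation.

Theorem 2(ii) and Example 1 leave the following problem open.

*Question.* Which $F_\sigma$ sets are exceptional sets of smooth invex 0 functions when $K$ is a second-order cone or a cone of positive semidefinite matrices?
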